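# A short proof of the learning rate for vector-valued least square ranking

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the learning rate of Liu, Sheng and Ye for kernel regularized vector-valued ranking. The proof holds out a block of the sample and averages over the choice of the block. One second moment calculation and one scalar exponential moment replace the uniform convergence argument. The constant 96 is kept, the capacity assumption and the restriction on the confidence level are removed, and the factor $m^{-1/(s+2)}$ improves to $m^{-1/2}$.

**Key Words:** Vector ranking, least square loss, hold-out, vector-valued RKHS

## 1 Introduction

In least square ranking, a function is fitted so that differences of its values predict differences of labels. For real labels, the kernel regularized algorithm has been analysed through stability [1] and through integral operators [3]. Liu, Sheng and Ye [9] extended it to labels in a Hilbert space and obtained a learning rate under a capacity assumption.

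Their proof is the only one of that theorem known to us. It bounds the sample error by a product of two gradient deviations. These are estimated with covering numbers, a Bernstein inequality for U-statistics, and a bound for the positive root of an equation with five terms. The proof below needs none of these tools. Its probabilistic part uses only the inequalities of Cauchy–Schwarz, Jensen and Markov.

### 1.1 Vector-valued ranking

We keep the setting of [9]. Let $X$ be a compact set, $\Lambda$ a Hilbert space, and $\mathcal H$ a $\Lambda$-valued reproducing kernel Hilbert space (RKHS) on $X$ with a nonzero continuous kernel $K$. Inner products are real; in the complex case take real parts. Apart from measurability, we use the kernel only through

$$\|f(x)\|_\Lambda\le k\|f\|_{\mathcal H},\qquad k=\sup_{x\in X}\|K(x,x)\|_{\mathcal L(\Lambda)}^{1/2}.\tag{1}$$

Let $\rho$ be a distribution on $Z=X\times\{y\in\Lambda:\|y\|_\Lambda\le M\}$. Let $z_i=(x_i,y_i)$, $1\le i\le m$, be independent samples from $\rho$, where $m\ge2$. For $\lambda>0$ the algorithm is

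$$f_{z,\lambda}=\arg\min_{f\in\mathcal H}\Big\{\frac1{m(m-1)}\sum_{i\ne j}\big\|(y_i-y_j)-(f(x_i)-f(x_j))\big\|_\Lambda^2+\lambda\|f\|_{\mathcal H}^2\Big\}.\tag{2}$$

### 1.2 The learning rate

The expected error of $f$ is

$$\mathcal E_\rho(f)=\int_Z\int_Z\big\|(y-y')-(f(x)-f(x'))\big\|_\Lambda^2\,d\rho(x,y)\,d\rho(x',y').$$

Write $f_\rho(x)=\int y\,d\rho(y|x)$ and suppose, as in [9], that $\mathcal E_\rho(f_\rho)>0$. The approximation error is

$$D(f_\rho,\lambda)=\inf_{f\in\mathcal H}\big\{\mathcal E_\rho(f)-\mathcal E_\rho(f_\rho)+\lambda\|f\|_{\mathcal H}^2\big\}.\tag{3}$$

**Theorem 1.1.** For every $\lambda>0$ and $0<\delta<1$, with confidence $1-\delta$,

$$\sqrt{\mathcal E_\rho(f_{z,\lambda})}-\sqrt{\mathcal E_\rho(f_\rho)}\le96M\Big(\frac{k^2}\lambda\Big)^{3/4}\sqrt{\frac{\log\frac4\delta}{m}}+\frac{D(f_\rho,\lambda)}{2\sqrt{\mathcal E_\rho(f_\rho)}}.\tag{4}$$

If $\lambda\le k^2D(f_\rho,\lambda)$, then on the same event, for every $s\ge0$,

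$$\sqrt{\mathcal E_\rho(f_{z,\lambda})}-\sqrt{\mathcal E_\rho(f_\rho)}\le\frac{96\,k^2M\log\frac4\delta\,\sqrt[4]{D(f_\rho,\lambda)}}{\lambda\,m^{1/(s+2)}}+\frac{D(f_\rho,\lambda)}{\sqrt{\mathcal E_\rho(f_\rho)}}.\tag{5}$$

The following remarks relate the theorem and its proof to earlier work.

- Inequality (5) is the conclusion of Theorem 1.1 of [9]. There it is also assumed that $\mathcal H$ has logarithmic complexity exponent $s$, and that $\delta$ lies below a threshold depending on the covering constant. Neither assumption is needed here.

- The exponent $3/4$ in (4) is the main point. Estimating the sample error in the RKHS norm, in the manner of Smale and Zhou [12], and then applying (1) leads to the order $Mk^2/(\lambda\sqrt m)$. This misses the factor $\sqrt[4]{D(f_\rho,\lambda)}$ in (5), which may be as small as $(\lambda/k^2)^{1/4}$. The uniform stability bounds of [7, 11] concern pointwise losses. With the worst case Lipschitz constant of the square loss, they also give the order $Mk^2/(\lambda\sqrt m)$ for small $\lambda$. The elementary leave-one-out analysis of ridge regression in [10] gives bounds in expectation.

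- The closest methods come from cross-validation. Blum, Kalai and Langford [2] showed that averaging hold-out estimates preserves their moment bounds. Cornec [4] combined such bounds with stability and tuned the size of the test set. We use this scheme together with a cancellation: the gradients of the regularized losses of the sample pairs sum to zero at $f_{z,\lambda}$. As a result, a block of about $m\sqrt\lambda/k$ points can be held out when $\lambda$ is small.

- The other ingredients are classical. The first inequality of Lemma 2.1 is the usual perturbation bound for a strongly convex problem (compare Lemma 2.5 of [9]). Lemma 2.2 is a finite population form of Hoeffding's variance calculation [5]. Lemma 2.3 uses his averaging over disjoint pairs [6] and the comparison of the variance of an excess loss with its mean (see [7, 8]). The final use of Minkowski's inequality follows [9]. All the lemmas are proved below.

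## 2 Proofs

We first fix units and notation. Multiply the norm of $\mathcal H$ by $\sqrt\lambda$, and write $\|\cdot\|$ and $(\cdot,\cdot)$ for the new norm and inner product. Divide the labels by $2M$, which divides the minimizers in (2) and (3) by $2M$. Put

$$\alpha=\frac{2k}{\sqrt\lambda},\qquad\beta=2+\alpha .$$

For $u=((x,y),(x',y'))$ let

$$b_u=y-y',\qquad A_uf=f(x)-f(x'),\qquad R_u(f)=\|b_u-A_uf\|_\Lambda^2+\|f\|^2.$$

Then $\|b_u\|_\Lambda\le1$ and, by (1), $\|A_u\|\le\alpha$. For a distribution $\nu$ of $u$, define

$$R_\nu(f)=\int R_u(f)\,d\nu,\qquad Q_\nu(h)=\int\|A_uh\|_\Lambda^2\,d\nu,\qquad G_\nu(f)=f-\int A_u^*(b_u-A_uf)\,d\nu .$$

Expanding the squares gives

$$R_\nu(f+h)=R_\nu(f)+2(G_\nu(f),h)+Q_\nu(h)+\|h\|^2,\qquad0\le Q_\nu(h)\le\alpha^2\|h\|^2.\tag{6}$$

By the Riesz representation theorem, $R_\nu$ has a unique minimizer $f_\nu$, and $G_\nu(f_\nu)=0$.

Let $I=\{1,\dots,m\}$. A subscript $T\subset I$, with $|T|\ge2$, means that $\nu$ is the empirical distribution of the $(z_i,z_j)$ with $i,j\in T$ and $i\ne j$. Thus $f_I=f_{z,\lambda}/(2M)$. Also, $R_T$ and $G_T$ are the means of $R_e$ and $G_e$ over the two-element sets $e\subset T$, which we call pairs.

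For $\nu=\rho\otimes\rho$ we write simply $R$ and $Q$, and we call the minimizer $f_*$. By (6), the excess $\Phi(f)=R(f)-R(f_*)$ satisfies

$$\Phi(f)=Q(f-f_*)+\|f-f_*\|^2,\qquad(1+\alpha^2)\,Q(f-f_*)\le\alpha^2\Phi(f).\tag{7}$$

**Lemma 2.1.** For every $\nu$ and every $f\in\mathcal H$,

$$\|f-f_\nu\|\le\|G_\nu(f)\|,\qquad\|f_\nu\|\le\tfrac12,\qquad\beta\|f_\nu-f_*\|\le5\alpha .$$

*Proof.* For $h=f-f_\nu$ we have $(G_\nu(f),h)=(G_\nu(f)-G_\nu(f_\nu),h)=\|h\|^2+Q_\nu(h)$, which gives the first inequality. Taking $f=0$ in it gives $\|f_\nu\|\le\alpha$. Next, $(G_\nu(f_\nu),f_\nu)=0$ yields

$$\|f_\nu\|^2=\int\langle b_u-A_uf_\nu,A_uf_\nu\rangle_\Lambda\,d\nu\le\max_{r\ge0}(r-r^2)=\tfrac14 .$$

Both bounds apply to $f_*$ too. Hence $\|f_\nu-f_*\|\le\min(2\alpha,1)$, and so $(2+\alpha)\|f_\nu-f_*\|\le4\alpha+\alpha$. ∎

The next lemma is deterministic. We write $\mathrm{Av}_T$ for the average over all $T\subset I$ of a given size $t$.

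**Lemma 2.2.** Let $m\ge4$, $2\le t\le m$ and $\xi_T=G_T(f_I)$. For every sample,

$$\mathrm{Av}_T\|\xi_T\|^2\le\frac{4\alpha^2}{m-3}\cdot\frac{m-t}{t}.$$

*Proof.* Since $G_I(f_I)=0$, the vectors $\xi_e$ sum to zero over all pairs $e\subset I$. Their mean square is therefore at most that of the vectors $\xi_e-f_I$. By the definition of $G_e$, we have $\|\xi_e-f_I\|^2\le\alpha^2R_e(f_I)$. As $R_I(f_I)\le R_I(0)\le1$, it follows that $\sum_e\|\xi_e\|^2\le\binom m2\alpha^2$.

Let $p_j$ be the proportion of the sets $T$ that contain $j$ given indices, and let $c=\frac{m-t}{m-3}$. For $j=2,3$ we have $p_{j+1}=p_j\frac{t-j}{m-j}$, so $0\le p_j-p_{j+1}\le cp_j$. Expand the square and subtract $p_4\|\sum_e\xi_e\|^2=0$ to get

$$\binom t2^2\mathrm{Av}_T\|\xi_T\|^2=\sum_{e,e'}\big(p_{|e\cup e'|}-p_4\big)(\xi_e,\xi_{e'}).$$

Disjoint pairs contribute nothing, and each pair meets $2(m-2)$ others. Since $2(\xi_e,\xi_{e'})\le\|\xi_e\|^2+\|\xi_{e'}\|^2$, the right side is at most

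$$\big[2cp_2+2(m-2)cp_3\big]\sum_e\|\xi_e\|^2\le2c(t-1)p_2\binom m2\alpha^2=2c(t-1)\binom t2\alpha^2.$$

Dividing by $\binom t2^2$ gives the bound $4c\alpha^2/t$. ∎

We now train on $T^c=I\setminus T$ and test on $T$. This is the only step that uses the randomness of the sample.

**Lemma 2.3.** Let $n\ge1$ be an integer with $t=2n\le m-2$. For $|T|=t$ put

$$W_T=\tfrac12\Phi(f_{T^c})-R_T(f_{T^c})+R_T(f_*).$$

Then, with confidence $1-\delta$, we have $\mathrm{Av}_TW_T\le\dfrac{10\alpha^2}{n}\log\dfrac1\delta$.

*Proof.* Fix $T$ and condition on the samples outside $T$, so that $g=f_{T^c}$ is fixed. For $u\sim\rho\otimes\rho$ let

$$V_u=\|b_u-A_ug\|_\Lambda^2-\|b_u-A_uf_*\|_\Lambda^2=\big\langle A_u(f_*-g),\,2b_u-A_u(g+f_*)\big\rangle_\Lambda .$$

Lemma 2.1, the inequality $\beta^2\le5(1+\alpha^2)$ and (7) give

$$|V_u|\le\beta\|A_u(g-f_*)\|_\Lambda\le5\alpha^2,\qquad\mathbb EV_u^2\le\beta^2Q(g-f_*)\le5\alpha^2\Phi(g).$$

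Put $\theta=1/(10\alpha^2)$ and

$$w_u=\tfrac12\Phi(g)-R_u(g)+R_u(f_*)=\mathbb EV_u-V_u-\tfrac12\Phi(g).$$

Since $\exp(-r)\le1-r+r^2$ for $|r|\le1$, we have $\mathbb E\exp(-\theta V_u)\le\exp(-\theta\,\mathbb EV_u+\theta^2\mathbb EV_u^2)$. Therefore

$$\mathbb E\exp(\theta w_u)\le\exp\big(\theta^2\mathbb EV_u^2-\tfrac12\theta\Phi(g)\big)\le1.$$

For a partition $\pi$ of $T$ into $n$ pairs, let $S_{T,\pi}=\sum_{\{i,j\}\in\pi}w_{(z_i,z_j)}$. Its terms are conditionally independent, so $\mathbb E\exp(\theta S_{T,\pi})\le1$, first conditionally and then unconditionally. The mean of $S_{T,\pi}$ over all $T$ and $\pi$ is $n\,\mathrm{Av}_TW_T$. Jensen's inequality gives $\mathbb E\exp(\theta n\,\mathrm{Av}_TW_T)\le1$, and Markov's inequality finishes the proof. ∎

**Lemma 2.4.** With confidence $1-\delta$,

$$Q(f_I-f_*)\le\frac{288\,\alpha^3}{m}\log\frac4\delta .$$

*Proof.* If $m<2\beta$, then $\|f_I-f_*\|\le1$ and Lemma 2.1 give, for every sample,

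$$Q(f_I-f_*)\le\alpha^2\|f_I-f_*\|\le\frac{5\alpha^3}\beta\le\frac{10\alpha^3}m .$$

So let $m\ge2\beta$, and take $n=\lfloor m/(2\beta)\rfloor$ and $t=2n$. Then

$$2\le t\le m-t,\qquad n\ge\frac m{4\beta},\qquad\frac t{m-t}\le\frac1{1+\alpha},\qquad m-3\ge\frac m4.\tag{8}$$

For $|T|=t$, Lemma 2.1 gives $\|f_I-f_{T^c}\|\le\|\xi_{T^c}\|$. Hence, by (6) and (7),

$$\begin{aligned}\Phi(f_I)&\le2\Phi(f_{T^c})+2(1+\alpha^2)\|\xi_{T^c}\|^2,\\ R_T(f_{T^c})&\le R_T(f_I)+2\|\xi_T\|\,\|\xi_{T^c}\|+(1+\alpha^2)\|\xi_{T^c}\|^2.\end{aligned}$$

By the definition of $W_T$, these combine to

$$\Phi(f_I)\le4W_T+4\big[R_T(f_I)-R_T(f_*)\big]+8\|\xi_T\|\,\|\xi_{T^c}\|+6(1+\alpha^2)\|\xi_{T^c}\|^2.$$

Now average over $T$. The bracket averages to $R_I(f_I)-R_I(f_*)\le0$. Apply Lemma 2.3 to the first term. To the last two terms apply Cauchy–Schwarz and Lemma 2.2, with the sizes $t$ and $m-t$. With confidence $1-\delta$,

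$$\Phi(f_I)\le\frac{40\alpha^2}n\log\frac1\delta+\frac{\alpha^2}{m-3}\Big[32+24(1+\alpha^2)\frac t{m-t}\Big].$$

By (8), the last bracket is at most $32+24(1+\alpha)\le28\beta$, and

$$\Phi(f_I)\le\frac{\alpha^2\beta}m\Big(160\log\frac1\delta+112\Big)\le\frac{160\,\alpha^2\beta}m\log\frac4\delta .$$

The lemma follows from (7) and the inequality $\alpha\beta=2\alpha+\alpha^2\le\frac95(1+\alpha^2)$. ∎

**Proof of Theorem 1.1.** In the original units, $f_{z,\lambda}=2Mf_I$, and $f_{\rho,\lambda}=2Mf_*$ attains the infimum in (3). Since $\alpha^3=8(k^2/\lambda)^{3/2}$, Minkowski's inequality and Lemma 2.4 give, with confidence $1-\delta$,

$$\sqrt{\mathcal E_\rho(f_{z,\lambda})}-\sqrt{\mathcal E_\rho(f_{\rho,\lambda})}\le2M\sqrt{Q(f_I-f_*)}\le96M\Big(\frac{k^2}\lambda\Big)^{3/4}\sqrt{\frac{\log\frac4\delta}m}.$$

Moreover,

$$\sqrt{\mathcal E_\rho(f_{\rho,\lambda})}\le\sqrt{\mathcal E_\rho(f_\rho)+D(f_\rho,\lambda)}\le\sqrt{\mathcal E_\rho(f_\rho)}+\frac{D(f_\rho,\lambda)}{2\sqrt{\mathcal E_\rho(f_\rho)}}.$$

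Adding the two estimates proves (4).

If $\lambda\le k^2D(f_\rho,\lambda)$, then $D(f_\rho,\lambda)>0$ and $(k^2/\lambda)^{3/4}\le(k^2/\lambda)\sqrt[4]{D(f_\rho,\lambda)}$. Since $\log\frac4\delta\ge1$ and $\sqrt m\ge m^{1/(s+2)}$, inequality (5) follows from (4). ∎
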